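\documentclass[a4paper,11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\fotwo}{\ensuremath{\mathbf{FO}^2}}
\newcommand{\var}{\mathrm{var}}

\title{On the DNNF Lower Bound for Two-Variable\\ First-Order Logic: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Decomposable negation normal form (DNNF) is one of the most general target
languages in knowledge compilation. Meng et al.\ proved that some sentence of
\fotwo{}, the two-variable fragment of first-order logic, needs DNNF circuits of
size $2^{\Omega(n)}$ once it is grounded over $n$ elements. Their proof rests on
a minimization procedure for DNNF and on a lower bound for permutation matrices.
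We give a short proof of their theorem from the definitions alone, using a
different sentence. It describes complete bipartite graphs together with their
coloring, and it has $2^n$ models. We show that, in any DNNF for its grounding,
each model satisfies a node that no other model satisfies. The circuit therefore
has size at least $2^n$, for every $n\ge1$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

The aim of knowledge compilation is to rewrite a logical theory as a circuit on
which queries are cheap. Many of the circuit classes used for this purpose,
including d-DNNFs and OBDDs, can be viewed as special cases of
DNNF~\cite{darwiche2001,darwiche2002}. A lower bound for DNNF thus limits all of
them at once.

Meng, Pu, Niu, Wang, Wang, and Ku\v{z}elka~\cite{meng2026} considered theories
obtained by grounding a fixed \fotwo{} sentence over a domain of size $n$, and
proved that the DNNF size can be $2^{\Omega(n)}$. Their witness is
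\[
\Gamma_P=\big(\forall x\exists y: P(x,y)\big)\wedge\big(\forall x\exists y: P(y,x)\big).
\]
They apply Darwiche's minimization procedure~\cite{darwiche2001} to turn a DNNF
for $\Gamma_P$ into a DNNF for the $n\times n$ permutation matrices. They then
invoke a lower bound for the latter, which is implicit in a proof by
de~Colnet~\cite{decolnet2020}. The reduction is brief, but the difficulty lies in
the cited bound. There one passes from a circuit to a cover by balanced
rectangles and estimates how many permutations one rectangle can contain.

This paper proves the same theorem without any of these steps. We choose a
sentence with the following property: any two changes, each leading from one
model to another, flip a common ground atom. Its models then cannot vary
independently on two disjoint sets of atoms, which is the kind of variation that
a decomposable conjunction exploits. A single walk down the circuit finds, for
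each model, a node that is true in that model and in no other. We work on the
circuit as given, with no minimization, smoothing, or reduction of fan-in, and we
need no balanced partition and no counting estimate. The result is the explicit
bound $2^n$, for a sentence without existential quantifiers.

Section~\ref{sec:related} reviews earlier lower bounds and the ideas that we
borrow. Section~\ref{sec:prelim} sets up notation, Section~\ref{sec:hardness}
contains the whole proof, and Section~\ref{sec:conclusion} discusses its scope.

\section{Related Work}
\label{sec:related}

The usual route to DNNF lower bounds goes through balanced rectangle covers, as
developed by Bova, Capelli, Mengel, and Slivovsky~\cite{bova2016}. Our
Lemma~\ref{lem:replace} is a form of the standard replacement property behind that
method (cf.~\cite[Theorem~1]{bova2016}), and we include its proof. The same authors
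proved exponential bounds for CNFs built from expander graphs~\cite{bova2014}.
Those CNFs arise from the grounding of
$\forall x\forall y: E(x,y)\rightarrow U(x)\vee U(y)$ by fixing $E$, so they offer
another route to hardness for \fotwo{}, at the cost of using expanders. Beame and
Liew~\cite{beame2015} obtained a $2^{\Omega(\sqrt n)}$ bound for permutation
matrices by simulating DNNFs with nondeterministic read-once branching programs.

For first-order theories, Van den Broeck~\cite{vdb2015} had earlier argued that
lifted inference is strictly stronger than propositional inference. Recently,
Mengel and Vinall-Smeeth~\cite{mengel2026} proved a $2^{\Omega(n)}$ bound on
d-DNNFs for the grounding of $\exists x\exists y: S(x)\wedge R(x,y)\wedge T(y)$.
Their bound depends on determinism, since this grounding is itself a DNNF of
quadratic size.

The closest work in method concerns monotone arithmetic circuits.
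Schnorr~\cite{schnorr1976} and Gashkov and Sergeev~\cite{gashkov2012} showed that
a polynomial whose monomials have no nontrivial product structure, for example
one whose exponent vectors form a Sidon set, needs about one gate per monomial.
Jukna~\cite{jukna2016,jukna2017} gave simple proofs of such bounds. The idea of
charging each model to a place where the circuit passes from a single solution to
several is adapted from this line of work. Likewise, Lemma~\ref{lem:models}(b) is
the defining property of an \emph{intersecting code}~\cite{cohen1985}, and it is
essentially the familiar fact that two nonempty cuts of a complete graph share an
edge. Codes have been used for DNNF lower bounds before, together with rectangle
covers~\cite{mengel2016}. What we add is the observation that one line of \fotwo{}
defines such a code, and that the charging argument then applies directly to
arbitrary DNNFs.

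\section{Preliminaries}
\label{sec:prelim}

We follow the conventions of~\cite{meng2026}.

\subsection{First-Order Logic and Groundings}

An \fotwo{} sentence is a function-free, constant-free first-order sentence whose
only variables are $x$ and $y$. Let $\Gamma$ be such a sentence and $\Delta$ a
finite domain. The \emph{grounding} of $(\Gamma,\Delta)$ is obtained by expanding
each universal quantifier into a conjunction over $\Delta$ and each existential
quantifier into a disjunction. Its Boolean variables are the \emph{ground atoms},
such as $R(a)$ or $E(a,b)$ for $a,b\in\Delta$. An \emph{assignment} always gives a
truth value to every ground atom. A \emph{model} is an assignment that satisfies
the grounding.

\subsection{Knowledge Compilation}

An NNF circuit $C$ is a finite directed acyclic graph with a designated output
node. Its leaves are labeled by literals or Boolean constants, and its other nodes
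by $\wedge$ or $\vee$, with any number of children. The \emph{size} $|C|$ is the
number of edges. For a node $v$, let $\var(v)$ be the set of atoms that occur in
the subcircuit rooted at $v$. An assignment \emph{satisfies} $v$ if this subcircuit
evaluates to true, which depends only on the values of the atoms in $\var(v)$.

The circuit is a \emph{DNNF} if $\var(u)\cap\var(u')=\emptyset$ whenever $u$ and
$u'$ are different children of an $\wedge$-node. It is a \emph{d-DNNF} if, in
addition, no assignment satisfies two children of the same $\vee$-node. It
\emph{encodes} a grounding if the assignments that satisfy its output are exactly
the models.

\section{Hardness of \fotwo{} Compilation}
\label{sec:hardness}

In this section we prove the hardness theorem of~\cite[Section~4]{meng2026}, with
$2^n$ in place of $2^{\Omega(n)}$.

\begin{theorem}
\label{th:main}
Let $\Gamma_K$ be the \fotwo{} sentence
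\[
\forall x\forall y:\ \big(B(x)\leftrightarrow\neg R(x)\big)\wedge
\big(E(x,y)\leftrightarrow(R(x)\leftrightarrow B(y))\big).
\]
If $\Delta$ has $n\ge1$ elements and $C$ is a DNNF encoding the grounding of
$(\Gamma_K,\Delta)$, then $|C|\ge2^n$.
\end{theorem}

The sentence says that each element is either red or blue, and that $E(a,b)$ holds
exactly when $a$ and $b$ have different colors. There is one model for each
coloring of $\Delta$, so there are $2^n$ models. The proof uses one observation
about these models and one about circuits.

\begin{lemma}
\label{lem:models}
The models of $\Gamma_K$ over $\Delta$ have the following properties.
\begin{enumerate}
\item[(a)] Flipping a single atom in a model never gives a model.
\item[(b)] If $f\neq f'$ and $g\neq g'$ are models, then some atom $p$ has both
$f(p)\neq f'(p)$ and $g(p)\neq g'(p)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Distinct models give different colors to some element $a$, so they differ on
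both $R(a)$ and $B(a)$.

(b) Pick an element $a$ that changes color from $f$ to $f'$, and an element $b$
that changes color from $g$ to $g'$. If $a$ changes color in both pairs, take
$p=R(a)$. If $b$ does, take $p=R(b)$. Otherwise, in each pair exactly one of $a$
and $b$ changes color, and we take $p=E(a,b)$.
\end{proof}

\begin{example}
Let $\Delta=\{a,b\}$. Recoloring $a$ flips $R(a)$, $B(a)$, $E(a,b)$, and $E(b,a)$.
Recoloring $b$ flips $R(b)$, $B(b)$, $E(a,b)$, and $E(b,a)$. The two changes
overlap only in atoms of $E$. This overlap is the source of the hardness: without
$E$, the grounding over $n$ elements has a DNNF of size $O(n)$.
\end{example}

\begin{lemma}
\label{lem:replace}
In a DNNF, suppose that an assignment $f$ satisfies every node on a path from the
output down to a node $v$. If an assignment $g$ satisfies $v$ and agrees with $f$
outside $\var(v)$, then $g$ satisfies the output.
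\end{lemma}

\begin{proof}
We go up the path. Suppose that $g$ satisfies a node $u$ on it, and let $t$ be the
parent of $u$ on the path. If $t$ is an $\vee$-node, then $g$ satisfies $t$. If $t$
is an $\wedge$-node, its other children are satisfied by $f$ and contain no atom of
$\var(u)\supseteq\var(v)$. So $g$ satisfies them too, and again $g$ satisfies $t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Call a node $v$ \emph{rigid} if all assignments that satisfy it agree on $\var(v)$,
and \emph{flexible} otherwise. Leaves are rigid, and so is any $\wedge$-node whose
children are all rigid. The output is flexible, because there are at least two
models and, by Lemma~\ref{lem:models}(a), every atom occurs in $C$.

Fix a model $f$. Start at the output and, for as long as possible, move to a
flexible child that $f$ satisfies. The walk ends at a flexible node $v$, satisfied
by $f$, such that every child of $v$ satisfied by $f$ is rigid. Then $v$ is neither
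a leaf nor an $\wedge$-node. Hence $v$ is an $\vee$-node, and $f$ satisfies some
rigid child $w$ of $v$.

We have $\var(w)=\var(v)$. Otherwise, flipping in $f$ one atom of
$\var(v)\setminus\var(w)$ would keep $w$, and hence $v$, satisfied. By
Lemma~\ref{lem:replace} the result would be a model, contrary to
Lemma~\ref{lem:models}(a).

We claim that \emph{$f$ is the only model that satisfies $w$}. Suppose that a model
$f'\ne f$ also does. Since $w$ is rigid, $f$ and $f'$ differ only \emph{outside}
$\var(w)=\var(v)$. Since $v$ is flexible, there are two ways to set the atoms of
$\var(v)$ that satisfy $v$. Complete both with the values of $f$ on the remaining
atoms. By Lemma~\ref{lem:replace}, this gives models $g\neq g'$ that differ only
\emph{inside} $\var(v)$. The two pairs contradict Lemma~\ref{lem:models}(b), which
proves the claim.

The $2^n$ models thus yield $2^n$ distinct nodes $w$. Each of them has an edge to
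a parent, so $|C|\ge2^n$.
\end{proof}

\begin{remark}
The base $2$ is optimal for $\Gamma_K$. There are $n^2+2n$ ground atoms, so the
disjunction of all models, each written as a conjunction of literals, is a d-DNNF
of size $(n+1)^2\,2^n$. For this sentence, no DNNF improves on the plain list of
models by more than a factor of $(n+1)^2$.
\end{remark}

\section{Conclusion and Discussion}
\label{sec:conclusion}

We gave a self-contained proof that the grounding of one fixed \fotwo{} sentence
over $n$ elements needs DNNF size at least $2^n$. The sentence is universal and
does not use equality, so neither existential quantifiers nor equality are needed
for the hardness.

The proof uses nothing about $\Gamma_K$ beyond Lemma~\ref{lem:models} and the
number of models. Hence any Boolean function with at least two models and with
properties (a) and (b) needs at least one DNNF edge per model. These properties are
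restrictive. In particular, they fail for the sentence $\Gamma_P$ of Meng et al.\
when $n\ge2$. Our argument therefore reproves their theorem, which asserts that a
hard sentence exists, but gives no bound for their particular witness.

\begin{thebibliography}{99}

\bibitem{beame2015}
P.~Beame and V.~Liew.
New limits for knowledge compilation and applications to exact model counting.
In \emph{UAI}, 2015. arXiv:1506.02639.

\bibitem{bova2014}
S.~Bova, F.~Capelli, S.~Mengel, and F.~Slivovsky.
A strongly exponential separation of DNNFs from CNF formulas.
arXiv:1411.1995, 2014.

\bibitem{bova2016}
S.~Bova, F.~Capelli, S.~Mengel, and F.~Slivovsky.
Knowledge compilation meets communication complexity.
In \emph{IJCAI}, 2016.

\bibitem{cohen1985}
G.~Cohen and A.~Lempel.
Linear intersecting codes.
\emph{Discrete Mathematics}, 56:35--43, 1985.

\bibitem{darwiche2001}
A.~Darwiche.
Decomposable negation normal form.
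\emph{Journal of the ACM}, 48(4):608--647, 2001.

\bibitem{darwiche2002}
A.~Darwiche and P.~Marquis.
A knowledge compilation map.
\emph{Journal of Artificial Intelligence Research}, 17:229--264, 2002.

\bibitem{decolnet2020}
A.~de~Colnet.
A lower bound on DNNF encodings of pseudo-Boolean constraints.
In \emph{SAT}, 2020.

\bibitem{gashkov2012}
S.~B. Gashkov and I.~S. Sergeev.
A method for deriving lower bounds for the complexity of monotone arithmetic
circuits computing real polynomials.
\emph{Sbornik: Mathematics}, 203(10), 2012.

\bibitem{jukna2016}
S.~Jukna.
Tropical complexity, Sidon sets, and dynamic programming.
\emph{SIAM Journal on Discrete Mathematics}, 30(4):2064--2085, 2016.

\bibitem{jukna2017}
S.~Jukna.
Minkowski complexity of sets: An easy lower bound.
\emph{American Mathematical Monthly}, 124, 2017.

\bibitem{meng2026}
Q.~Meng, J.~Pu, H.~Niu, Y.~Wang, Y.~Wang, and O.~Ku\v{z}elka.
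On knowledge compilation for two-variable first-order logic.
In \emph{SAT}, 2026. arXiv:2605.11796.

\bibitem{mengel2016}
S.~Mengel.
Parameterized compilation lower bounds for restricted CNF-formulas.
In \emph{SAT}, 2016. arXiv:1604.06715.

\bibitem{mengel2026}
S.~Mengel and H.~Vinall-Smeeth.
New compilation lower bounds for lineages.
arXiv:2612.18629, 2026.

\bibitem{schnorr1976}
C.~P. Schnorr.
A lower bound on the number of additions in monotone computations.
\emph{Theoretical Computer Science}, 2(3):305--315, 1976.

\bibitem{vdb2015}
G.~Van~den Broeck.
Towards high-level probabilistic reasoning with lifted inference.
In \emph{AAAI Spring Symposium Series}, 2015.

\end{thebibliography}

\end{document}
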